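# Differentiable Submodular Maximization Needs Randomness or Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider algorithms that select $k$ of $n$ items to maximize a monotone submodular function and whose output varies continuously with that function, as gradient based training requires. The greedy algorithm is deterministic and efficient but discontinuous. Its softmax version is smooth, but its expected output has to be estimated by sampling. We prove that no better smoothing removes this conflict. A deterministic algorithm with a continuous output needs superpolynomially many function evaluations to reach any constant approximation ratio, even if it only estimates the optimal value. Moreover, for $k=o(\log n/\log\log n)$, every continuous $\alpha$-approximate distribution over sets has entropy at least $(\alpha-o(1))k\ln n$ on some input, however it is computed. The barrier turns out to be only quasi-polynomial: we give a deterministic, infinitely differentiable $(1-1/\mathrm e-\epsilon)$-approximation that writes down its whole output distribution in quasi-polynomial time. For $k\le\operatorname{polylog}n$, our bounds determine the cost of exact differentiation as $n^{\tilde\Theta(\min\{k,\log n\})}$.

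## 1 Introduction

Summarization and recommendation systems often end with a subset selection step, in which a learned submodular function is maximized. To train such a system end to end, this step must be replaced by one that responds smoothly to changes in the function.

Tschiatschek, Sahin and Krause [2018] did so by replacing each greedy choice with a softmax. Their algorithm PGreedy induces a smooth distribution over sets, and Sakaue [2021] showed that it keeps the $1-1/\mathrm e$ guarantee up to an additive error. However, this distribution is supported on all $\binom nk$ sets. Expected losses and their gradients are therefore estimated by sampling, which introduces variance.

For linear objectives this difficulty can be avoided. Sparse relaxations use distributions on at most $n+1$ solutions, so expectations can be computed exactly [Niculae et al., 2018; Correia et al., 2020]. Submodular minimization also has an efficient deterministic relaxation that can be differentiated [Djolonga and Krause, 2017]. Since the greedy algorithm needs no randomness, one might expect the same for submodular maximization.

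We show that no such relaxation exists. Our main contributions are:

1. We prove that a continuous maximizer with approximation ratio $\alpha$ must use essentially an $\alpha$ fraction of the largest possible entropy, when $k$ is at most of order $\log n/\log\log n$ (Theorem 1). No sparse relaxation achieves a constant ratio.
2. We prove a superpolynomial query lower bound for every deterministic algorithm with a continuous output of any kind, such as a value, a fractional solution or a vector of scores (Theorem 2). Dropping either determinism or continuity brings the cost down to $O(nk)$ queries.
3. We give a smooth deterministic algorithm with ratio $1-1/\mathrm e-\epsilon$ and quasi-polynomial cost (Theorem 3). It shows that both lower bounds are nearly tight for polylogarithmic $k$.

## 2 Notation & Problem Setting

**Notation.** Let $\mathcal V$ be a ground set of $n$ items. We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $\Delta(e\mid S)=f(S+e)-f(S)$. A function $f$ is monotone submodular if these gains are non-negative and do not increase as $S$ grows. Let $\mathcal F$ be the set of nonzero monotone submodular functions with $f(\emptyset)=0$. We regard $\mathcal F$ as a subset of $\mathbb R^{2^{\mathcal V}}$, and continuity refers to this embedding.

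A set is *feasible* if it has at most $k$ items, and $\mathrm{OPT}(f)$ is the largest value of a feasible set. The Shannon entropy $H$ is measured in nats. The notation $\tilde\Theta$ hides powers of $\log\log n$.

**Problem setting.** A *continuous maximizer* is a continuous map $f\mapsto P_f$ from $\mathcal F$ to distributions over feasible sets. It has ratio $\alpha$ if
$$\mathbb E_{S\sim P_f}f(S)\ge\alpha\,\mathrm{OPT}(f)\qquad\text{for all }f\in\mathcal F .$$

A *continuous algorithm with $m$ queries* is a deterministic algorithm that evaluates $f$ on at most $m$ sets and returns a vector $\Phi(f)\in\mathbb R^d$, where $\Phi$ is continuous on $\mathcal F$. The queries may be adaptive and infeasible. The dimension $d$ and the running time are unrestricted. The algorithm may sort, branch and break ties, since only its final output has to be continuous.

Such an algorithm *estimates with ratio $\alpha$* if $\alpha\,\mathrm{OPT}(f)\le\Phi(f)\le\mathrm{OPT}(f)$ for all $f$. It *selects with ratio $\alpha$* if some rounding procedure, given only $\Phi(f)$, returns a feasible set of expected value at least $\alpha\,\mathrm{OPT}(f)$. The rounding may be randomized, discontinuous and inefficient.

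**Additive errors.** Guarantees for smoothed algorithms usually contain an additive term that depends on the temperature. Our lower bounds use the approximation guarantee only on functions whose optimum is bounded away from zero. Scaling these functions up absorbs any additive error that does not depend on $f$.

## 3 Differentiable Maximization Requires High Entropy

In this section we show that the large support of PGreedy is unavoidable.

**Theorem 1.** *For all $\alpha,\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $1\le k\le c\ln n/\ln\ln n$. Every continuous maximizer with ratio $\alpha$ has an input $f$ with*
$$H(P_f)\ge(\alpha-\epsilon)\,k\ln n .$$
*In particular, $P_f$ is supported on at least $n^{(\alpha-\epsilon)k}$ sets.*

The proof is in Appendix A and has two steps.

First, for an arbitrary distribution $\nu$ we build a submodular function that measures description length under a code adapted to $\nu$. A sample from $\nu$ has expected value at most about $H(\nu)/\ln n$, while a uniformly random $k$-set has value about $k$.

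Second, we apply this construction to the maximizer's own output. A discontinuous algorithm escapes by jumping to other sets. For a continuous one, a fixed point theorem gives a function $f$ that is adapted to $P_f$ itself.

**Tightness.** The best set of $j\le k$ items has value at least $(j/k)\,\mathrm{OPT}(f)$. Take a softmax over all $j$-sets, with temperature a small multiple of $\sum_e f(\{e\})$. It attains any ratio below $j/k$ and has entropy at most $j\ln n$. Exhaustive search over smaller sets is thus an asymptotically optimal way to trade entropy for accuracy in this range of $k$.

**Random bits.** Suppose that an algorithm draws $b$ random bits and, for each outcome, returns a continuous distribution on at most $s$ sets. If its expected ratio is $\alpha$, Theorem 1 applies to the mixture and gives $2^bs\ge n^{(\alpha-\epsilon)k}$.

## 4 Deterministic Differentiable Maximization Is Hard

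High entropy does not by itself prevent exact computation. A product distribution, for example, is described by $n$ numbers. The next theorem covers all such representations.

**Theorem 2.** *For all $\alpha,\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $1\le k\le c\ln n/\ln\ln n$. Consider a continuous algorithm with $m$ queries.*

*(a) If it estimates with ratio $\alpha$, then $m\ge n^{(\alpha/2-\epsilon)k}$.*

*(b) If it selects with ratio $\alpha$, then $m\ge n^{(\alpha^2/12-\epsilon)k}$.*

The proof is in Appendix B. We show that near each input the algorithm is essentially sensitive to only $m^2$ values of $f$. The construction behind Theorem 1 gives two functions that agree on those values, one with a small optimum and one with a large optimum. Their difference is a direction in which the output does not move. A fixed point argument on the space of paths joins these directions into a path from a small optimum to a large one.

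Both theorems extend to larger budgets (Appendix C).

**Corollary 1.** *Fix $\alpha>0$, let $n$ be large and let $1\le k\le\sqrt n$. The worst-case support size of a continuous maximizer with ratio $\alpha$ is*
$$n^{\Omega(\min\{k,\ \log n/\log\log n\})}.$$
*The same bound holds for the queries of a continuous algorithm that estimates or selects with ratio $\alpha$.*

**Consequences for smoothed greedy algorithms.** Let $P_f$ be any continuous maximizer with ratio $\alpha$. Its expected value is a continuous estimate with ratio $\alpha$.

Its marginals $x_e=P_f(e\in S)$ select with ratio $(1-1/\mathrm e)\alpha$. To see this, make $k$ independent draws, each choosing $e$ with probability $x_e/k$. Given the current set $A$, a draw gains at least $(\mathbb E_{P_f}f-f(A))/k$ in expectation.

Hence no deterministic algorithm computes either quantity with polynomially many queries. This holds for PGreedy and for every possible replacement of it.

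**Scope.** The lower bounds concern general submodular functions. They do not exclude efficient exact methods for special families, such as coverage functions given explicitly. They also do not address the likelihood of a single given set.

## 5 Differentiable Maximization in Quasi-Polynomial Time

The restriction on $k$ in Theorems 1 and 2 reflects a real change of behavior near $k=\log n$. We count arithmetic operations, floors, elementary functions and the Gaussian tail function at unit cost.

**Theorem 3.** *For every $\epsilon>0$ and $2\le k\le n$ there is a maximizer $f\mapsto P_f$ that is infinitely differentiable and has ratio $1-1/\mathrm e-\epsilon$. A deterministic algorithm lists its support and all its probabilities using*
$$\exp\big(O_\epsilon(\log^2 n\cdot\log k\cdot\log\log n)\big)$$
*queries and operations.*

Together with Corollary 1 and the softmax over all $k$-sets, this gives matching bounds.

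**Corollary 2.** *Fix $0<\alpha<1-1/\mathrm e$ and let $k\le\operatorname{polylog}n$. The least worst-case support size of a continuous maximizer with ratio $\alpha$ is $n^{\tilde\Theta(\min\{k,\log n\})}$. So is the least number of queries of a continuous algorithm that estimates or selects with ratio $\alpha$.*

**The algorithm.** Let $N$ be a large constant. Each item has a clock $T_e\in(0,1)$. The vector $T$ takes only quasi-polynomially many values, so expectations over it can be computed by enumeration. For rates $y\in\mathbb R_{>0}^{\mathcal V}$, define
$$R_y(\lambda)=\{e:T_e\le\lambda y_e/N\},\qquad G_e(y)=\sum_{j=0}^N w_j\,\mathbb E\,\Delta(e\mid R_y(j)).$$
Here $w_j=0$ for $j<6$, and $w_j=\frac1N\big(1+\sum_{l\le j-6}w_l\big)$ otherwise. Thus $R_y(\lambda)$ contains the items that have arrived by time $\lambda$, and $G_e$ is a weighted sum of the gains of $e$ over time.

To *trim* a set with more than $k$ items, arrange it cyclically and keep a uniformly random window of $k$ consecutive items. Smaller sets are left unchanged.

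> **Algorithm 1** ClockGreedy
>
> 1. Set $I=\lceil16N^2n^4\ln n\rceil$, $\;t=2\sqrt{I/\ln n}\,\sum_ef(\{e\})$ and $s=0\in\mathbb R^{\mathcal V}$.
> 2. For $i=1,\dots,I$:
>    - Set $x^i=\operatorname{softmax}(s/t)$.
>    - Round $kx^i$ smoothly to a distribution $\mu_i$ on at most $n+1$ grid vectors (Appendix D.3).
>    - Set $s\leftarrow s+\mathbb E_{y\sim\mu_i}G(y)$.
> 3. Return the distribution of the trimmed set $R_y(N)$, where $i$ is uniform, $y\sim\mu_i$, and $T$ is independent of both.

The proof is in Appendix D. The clocks are far from independent, but any one of them can be resampled while the other relevant clocks barely move. By submodularity, this is all that the greedy analysis needs.

## 6 Related Work

Differentiable greedy algorithms were introduced by Tschiatschek et al. [2018] and developed by Powers et al. [2018] and Sakaue [2021]. Wilder et al. [2019] differentiate through local optima of the multilinear extension. Sakaue points out the exponential cost of exact derivatives for his algorithm. We know of no earlier lower bound on this cost that applies to all smoothings. Epasto et al. [2020] study a different tradeoff, between the accuracy of a softmax and its Lipschitz constant.

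The classical query lower bound of Nemhauser and Wolsey [1978] concerns ratios above $1-1/\mathrm e$. Our bounds hold for every constant ratio. Fixed point arguments have been used to find hard inputs in replicable learning [Chase et al., 2023; Dixon et al., 2023], where rounding to one of $n+1$ grid points is also a standard tool.

Balcan and Harvey [2011] construct submodular functions that are small on families of sets with good expansion. We must handle arbitrary families, because the algorithm chooses them. Our construction is modelled on the approximate submodularity of Kolmogorov complexity [Hammer et al., 2000]. Repairing approximate submodularity with a concave function of cardinality is a known device; see Chierichetti et al. [2020].

Low-dimensional Gaussians built from nearly orthogonal vectors were used for pseudorandomness by Chattopadhyay et al. [2019]. Adamczyk, Ueltzen and Vondrák [2026] use such Gaussians to construct a polynomial-size family containing a $(1/4-\epsilon)$-approximate maximizer of every non-negative submodular function. Theirs is the closest construction to our clocks. In contrast to their unconstrained result, Appendix A shows that no polynomial-size family of feasible sets can match the value of a random $k$-set within a constant factor.

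The weights $w_j$ discretize the non-oblivious potential of Filmus and Ward [2014], in the form used with online updates by Zhang et al. [2022].

## 7 Conclusions

For cardinality constrained submodular maximization with a constant ratio, an algorithm can have any two of determinism, continuity and polynomial query cost, but not all three. Sampling is therefore necessary in efficient general purpose differentiable solvers, and avoiding it has quasi-polynomial cost.

Two questions remain open. For $k=n^{\Omega(1)}$ with $k\le\sqrt n$, the exponents in our upper and lower bounds differ by about a factor $\log n$. We also do not know whether unconstrained non-monotone maximization has a similar barrier.

## A Proof of the Entropy Bound (Theorem 1)

We use the following consequence of Brouwer's theorem.

**Fixed point theorem** [Browder, 1968]. *Let $X$ be a nonempty compact convex subset of a Euclidean space. Suppose that $B(x)\subseteq X$ is nonempty and convex for each $x\in X$, and that $\{x:x'\in B(x)\}$ is open in $X$ for each $x'\in X$. Then $x\in B(x)$ for some $x$.*

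It suffices to prove Theorems 1 and 2 with a constant multiple of $\epsilon$ in place of $\epsilon$, and with $\epsilon<1/4$. Put $\ell=\lceil k/\epsilon\rceil$ and $\gamma=\log_n(16\ell^2)$. For small enough $c$ and large $n$, the assumption on $k$ gives
$$(\ell+1)\gamma\le\epsilon. \tag{1}$$

Let $\mathcal S$ be the family of sets with at most $\ell$ items. Call $b:\mathcal S\to\mathbb R$ *nearly submodular* if it is monotone, $b(\emptyset)=0$, and
$$b(A+e+e')+b(A)\le b(A+e)+b(A+e')+\gamma$$
for all $|A|\le\ell-2$ and distinct $e,e'\notin A$.

**Lemma 1.** *For every distribution $\nu$ on $\mathcal S$ there is a nearly submodular $b_\nu$ whose average over the $k$-sets is at least $k-\epsilon$ and which satisfies*
$$b_\nu(S)\le\min\{|S|,\ \log_n(1/\nu(S))\}+\epsilon\qquad(S\in\mathcal S).$$

*Proof.* Let $\pi$ be a non-negative vector on $\mathcal S$ of total mass at most 1. For $|A|<\ell$ and $e\notin A$, put
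$$p(A,e)=\frac{\pi(A+e)}{|A|+1},\qquad p(A)=\sum_{e\notin A}p(A,e).$$
Put $p(A)=0$ for $|A|=\ell$. Also define
$$J(S)=\sum_{\substack{e,e'\in S,\ e\ne e'\\ A=S-e-e'}}\frac{p(A,e)\,p(A,e')}{p(A)},\qquad u(S)=\frac1{(\ell+1)\binom n{|S|}},$$
with $0/0=0$. Each summand of $J$ is at most $p(A)$, so $J$ is continuous in $\pi$. Moreover $\sum J\le\sum p\le1$ and $\sum u=1$. Brouwer's theorem therefore gives a vector with
$$\pi=\tfrac14(\nu+u+p+J).$$

This vector is positive. From $\pi\ge p/4$ we get $\pi(A)\ge\pi(A+e)/(4\ell)$. From $\pi\ge J/4$ and $p\le4\pi$ we get
$$\pi(A+e+e')\ge\frac{\pi(A+e)\,\pi(A+e')}{16\ell^2\,\pi(A)} .$$
Hence $b_\nu(S)=\log_n(\pi(\emptyset)/\pi(S))+\gamma|S|$ is nearly submodular.

The upper bound follows from (1), $\pi(\emptyset)\le1$, and
$$\pi(S)\ge n^{-\gamma}\max\{\nu(S),n^{-|S|}\}.$$

By Jensen's inequality, the average of $\log_n(1/\pi(S))$ over the $k$-sets is at least $\log_n\binom nk\ge k-k\gamma$. Since $\pi(\emptyset)\ge n^{-\gamma}$, the average of $b_\nu$ is at least $k-\gamma$. ∎

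**Lemma 2.** *Let $b$ be nearly submodular. Then so is $\min\{b,D\}$ for every $D\ge0$. Define*
$$\hat b(S)=\min\{k,\ b(S)+2\epsilon|S|-\gamma|S|^2/2\}\qquad(S\in\mathcal S)$$
*and $\hat b(S)=k$ for $|S|>\ell$. Then $\hat b$ is monotone submodular on $2^{\mathcal V}$ and $\hat b(\emptyset)=0$. On $\mathcal S$ it satisfies $\min\{k,b(S)\}\le\hat b(S)\le b(S)+2\epsilon|S|$.*

*Proof.* The map $\tau(x)=\min\{x,D\}$ is concave, nondecreasing and 1-Lipschitz. If $x_0\le x_1,x_2$ and $x_3\le x_1+x_2-x_0+\gamma$, then
$$\tau(x_3)\le\tau(x_1+x_2-x_0)+\gamma\le\tau(x_1)+\tau(x_2)-\tau(x_0)+\gamma .$$
This proves the first claim.

The function $2\epsilon j-\gamma j^2/2$ has second difference $-\gamma$. By (1), its increments on $\{0,\dots,\ell\}$ lie in $[\epsilon,2\epsilon]$. Adding it to $b$ thus preserves monotonicity and removes the error $\gamma$. Truncation at $k$ preserves both properties.

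Since $\epsilon\ell\ge k$, the function $\hat b$ equals $k$ on all sets of size at least $\ell$. So the inequality $\hat b(A+e+e')+\hat b(A)\le\hat b(A+e)+\hat b(A+e')$ also holds when $|A|\ge\ell-1$. These local inequalities imply submodularity. The stated bounds follow from the range of the increments. ∎

On $k$-sets we have $b_\nu\le k+\epsilon$, and so $\hat b_\nu\ge b_\nu-\epsilon$. Therefore
$$\text{the average of }\hat b_\nu\text{ over the }k\text{-sets is at least }(1-2\epsilon)k. \tag{2}$$

*Proof of Theorem 1.* Let $X$ consist of the functions in $\mathcal F$ with values in $[0,k]$ whose average over the $k$-sets is at least $(1-2\epsilon)k$. This set is nonempty, compact and convex. Put
$$B(f)=\{h\in X:\ \mathbb E_{P_f}h<H(P_f)/\ln n+4\epsilon k\}.$$

The set $B(f)$ is convex. By Lemmas 1 and 2 and by (2), it contains $\hat b_\nu$ for $\nu=P_f$. For fixed $h$, the condition $h\in B(f)$ is open in $f$, because $P_f$ is continuous. Hence some $f$ lies in $B(f)$, and then
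$$\alpha(1-2\epsilon)k\le\alpha\,\mathrm{OPT}(f)\le\mathbb E_{P_f}f<H(P_f)/\ln n+4\epsilon k .$$
Thus $H(P_f)\ge(\alpha-6\epsilon)k\ln n$. ∎

## B Proof of the Query Bound (Theorem 2)

Let $M=1$ for part (a) and $M=\lceil2/\alpha\rceil$ for part (b). Fix disjoint sets $\mathcal V_1,\dots,\mathcal V_M$ of size $n_0=\lfloor n/M\rfloor$. We apply Appendix A inside each of them, choosing $c$ so that (1) holds with $n_0$ in place of $n$. We may assume $m\ge1$.

Let $\mathcal K$ be the compact convex set of monotone submodular functions with $f(\emptyset)=0$ and values in $[0,Mk]$. Put
$$q(S)=\epsilon\big(1-(1-|S|/n)^2\big),\qquad\kappa=\frac{\epsilon}{2n^2},\qquad\mathcal N=\{v:\ v(\emptyset)=0,\ \|v\|_\infty\le\kappa\}.$$

The first differences of $q$ are at least $2\kappa$, and its second differences equal $-4\kappa$. So $q+v\in\mathcal F$ for every $v\in\mathcal N$. The map $\Psi(f)=\Phi(f+q)$ is therefore defined and uniformly continuous on $\mathcal K+\mathcal N$.

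Let $Q(f)$ be the family of sets queried on input $f+q$. If $f'$ agrees with $f$ on $Q(f)$, the two runs coincide and $\Psi(f')=\Psi(f)$.

**Lemma 3.** *For every $\eta>0$ there are families $\mathcal H(f)$ of at most $m^2$ sets, one for each $f\in\mathcal K$, such that:*

*(i) $\mathcal H(f')\subseteq\mathcal H(f)$ for all $f'\in\mathcal K$ close enough to $f$;*

*(ii) $\|\Psi(f+v)-\Psi(f)\|\le2\eta$ whenever $v\in\mathcal N$ vanishes on $\mathcal H(f)$.*

*Proof.* Choose $\delta>0$ such that $\Psi$ changes by at most $\eta$ between points at distance less than $\delta$. Choose finitely many $f_a\in\mathcal K$ and a continuous partition of unity $(\psi_a)$ on $\mathcal K$, with $\psi_a(f)>0$ only if $\|f-f_a\|<\delta$. Put
$$W_S(f)=\sum_a\psi_a(f)\,\mathbf 1[S\in Q(f_a)],\qquad\mathcal H(f)=\{S:W_S(f)\ge1/m\}.$$
Since $\sum_SW_S(f)\le m$, we have $|\mathcal H(f)|\le m^2$. Continuity of the finitely many functions $W_S$ gives (i).

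For (ii), let $Q'=Q(f+v)\setminus\mathcal H(f)$. Then
$$\sum_a\psi_a(f)\,|Q(f_a)\cap Q'|=\sum_{S\in Q'}W_S(f)<1 .$$
So some $a$ has $\psi_a(f)>0$ and $Q(f_a)\cap Q'=\emptyset$.

Let $v'\in\mathcal N$ equal $v$ on $Q'$ and zero elsewhere. It agrees with $v$ on $Q(f+v)$, so $\Psi(f+v)=\Psi(f+v')$. It vanishes on $Q(f_a)$, so $\Psi(f_a+v')=\Psi(f_a)$. Finally, $\Psi(f+v')$ is within $\eta$ of $\Psi(f_a+v')$, and $\Psi(f_a)$ is within $\eta$ of $\Psi(f)$. ∎

Put $D=2\log_{n_0}m+\epsilon$. Define the following compact convex subsets of $\mathcal K$.

- $\mathcal L$ consists of the $g$ with $g(S)\le MD+2\epsilon k$ for all feasible $S$.
- $\mathcal U_j$ consists of the $h$ with $h(S)\le MD+2\epsilon k+|S\cap\mathcal V_j|$ for all feasible $S$, and with average at least $(1-2\epsilon)k$ over the $k$-subsets of $\mathcal V_j$.

**Lemma 4.** *For any families $\mathcal H_1,\dots,\mathcal H_M$ of at most $m^2$ sets each, there are $g\in\mathcal L$ and $h^j\in\mathcal U_j$ such that $g=h^j$ on $\mathcal H_j$ for every $j$.*

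*Proof.* Let $\nu_j$ be uniform on those traces $S\cap\mathcal V_j$, $S\in\mathcal H_j$, that have at most $\ell$ items. If there are none, choose $\nu_j$ arbitrarily. On the ground set $\mathcal V_j$, put $b_j=b_{\nu_j}$ and $a_j=\min\{b_j,D\}$.

The functions $\hat a_j$ and $\hat b_j$ agree on every trace. Indeed, $b_j\le D$ on the small traces by Lemma 1, and both functions equal $k$ on the large ones. Set
$$g(S)=\sum_i\hat a_i(S\cap\mathcal V_i),\qquad h^j(S)=\hat b_j(S\cap\mathcal V_j)+\sum_{i\ne j}\hat a_i(S\cap\mathcal V_i).$$
Membership in $\mathcal L$ and $\mathcal U_j$ follows from Lemmas 1 and 2, from (2), and from $D\ge\epsilon$. ∎

**Lemma 5.** *There are $g\in\mathcal L$ and $h^j\in\mathcal U_j$ with $\Psi(g)=\Psi(h^1)=\dots=\Psi(h^M)$.*

*Proof.* Let $I=\lceil Mk/\kappa\rceil$. Fix $\eta>0$ and take $\mathcal H$ from Lemma 3. Let $X=(\mathcal L\times\mathcal U_1\times\dots\times\mathcal U_M)^I$. A point $x=(g_i,h_i^1,\dots,h_i^M)_{i=1}^I$ of $X$ defines $M$ paths in $\mathcal K$:
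$$f_i^j(x)=\frac1I\Big(\sum_{s\le i}h_s^j+\sum_{s>i}g_s\Big),\qquad i=0,\dots,I .$$
They start at a common point of $\mathcal L$, and path $j$ ends in $\mathcal U_j$.

Let $B(x)$ consist of the points $(\tilde g_i,\tilde h_i^1,\dots,\tilde h_i^M)_i\in X$ such that $\tilde g_i=\tilde h_i^j$ on $\mathcal H(f_{i-1}^j(x))$ for all $i$ and $j$. This set is convex, and it is nonempty by Lemma 4. The openness condition of the fixed point theorem follows from Lemma 3(i). So there is $x\in B(x)$.

For this $x$, the step $f_i^j-f_{i-1}^j=(h_i^j-g_i)/I$ lies in $\mathcal N$ and vanishes on $\mathcal H(f_{i-1}^j)$. By Lemma 3(ii), the values of $\Psi$ at the two ends of each path differ by at most $2I\eta$. The number $I$ does not depend on $\eta$. Let $\eta\to0$ and take a convergent subsequence of the endpoints. ∎

*Proof of Theorem 2.* Take $g$ and $h^j$ from Lemma 5.

(a) We have
$$\alpha(1-2\epsilon)k\le\Phi(h^1+q)=\Phi(g+q)\le D+2\epsilon k+\epsilon .$$
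Hence $2\log_nm\ge(\alpha-6\epsilon)k$.

(b) The rounding returns the same distribution on all the inputs $h^j+q$. Under this distribution, some $j$ has $\mathbb E|S\cap\mathcal V_j|\le k/M\le\alpha k/2$. The guarantee for $h^j+q$ gives
$$\alpha(1-2\epsilon)k\le MD+2\epsilon k+\alpha k/2+\epsilon .$$
Since $2\le M\le3/\alpha$, we obtain $2\log_{n_0}m\ge(\alpha^2/6-4\epsilon)k$. Finally, $\ln n_0=(1-o(1))\ln n$. ∎

**Finite precision.** Part (a) also holds for a deterministic estimator that is only within relative error $n^{-3}$ of a continuous function. Lemma 3(ii) then has an extra error $O(kn^{-3})$. Over the $I=O(kn^2/\epsilon)$ steps of a path these errors sum to $o(1)$, and we use the endpoints for a small fixed $\eta$.

## C Proof of the Bound for Larger Budgets (Corollary 1)

Let $k_0=\lfloor c'\ln n/\ln\ln n\rfloor$ for a small constant $c'$. For $k\le k_0$ the theorems apply directly.

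Otherwise put $B=\lfloor k/k_0\rfloor$ and $n'=\lfloor n/B\rfloor\ge\lfloor\sqrt n\rfloor$. Given $f$ on $n'$ items with budget $k_0$, let $\tilde f$ be the sum of $B$ copies of $f$ on disjoint blocks of $\mathcal V$, with budget $k$. Items outside the blocks are ignored.

A feasible set for $\tilde f$ splits into at most $B+k/k_0\le3B$ pieces, each lying in one block and having at most $k_0$ items. Pad the list with empty pieces to length $3B$. By subadditivity, the values of the pieces sum to at least the value of the set. Therefore
$$B\,\mathrm{OPT}(f)\le\mathrm{OPT}(\tilde f)\le3B\,\mathrm{OPT}(f).$$

Choosing a uniformly random piece, or dividing an estimate by $3B$, turns ratio $\alpha$ for $\tilde f$ into ratio $\alpha/3$ for $f$. This reduction preserves continuity. It multiplies the support size by at most $3B$ and the number of queries by at most $B$. Theorems 1 and 2 now give the bound $n^{\Omega(k_0)}/(3B)=n^{\Omega(k_0)}$. ∎

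## D Proof of the Approximation Guarantee (Theorem 3)

Let $N\ge20$ be a large integer depending on $\epsilon$. Put $\eta=1/N$ and $\omega=\exp(\eta)$, and write $\mathrm{OPT}=\mathrm{OPT}(f)$.

If $k<N$, use the softmax over all $k$-sets at temperature $\epsilon\sum_ef(\{e\})/(nk\ln n)$. It is smooth, has polynomial cost and loses at most $\epsilon\,\mathrm{OPT}$. From now on assume $k\ge N$.

### D.1 The clocks

**Lemma 6.** *Let $z$ take values in $a+h\mathbb Z$, with probabilities proportional to $\exp(-z^2/2)$. Then $z$ can be coupled with a standard normal $Z$ so that $|z-Z|\le h$.*

*Proof.* For $u\in[0,h]$, let $J_u$ be the random integer with $\Pr[J_u=j]\propto\exp(-(a+u+jh)^2/2)$. The likelihood ratios are monotone, so $J_u$ decreases stochastically in $u$. Also, $J_h$ has the law of $J_0-1$.

The quantile coupling therefore has $J_0-1\le J_u\le J_0$. Thus $a+u+hJ_u$ is within $h$ of $z=a+hJ_0$. Conditioning a standard normal on its residue modulo $h$ shows that it is a mixture of the variables $a+u+hJ_u$. ∎

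**Lemma 7.** *There is a random vector $T\in(0,1)^{\mathcal V}$ whose distribution can be listed within the bound of Theorem 3 and which has the following property. For each item $e$, we can couple $T$ with a copy $T'$ and a uniform $U\in(0,1)$ independent of $T'$, such that:*

*(i) $\Pr[\,|\ln(T_e/U)|>\eta\,]\le\eta/n$;*

*(ii) for every positive vector $y$ with $\sum_iy_i\le k$,*
$$\Pr[\,T_e\le y_e,\text{ and some }i\ne e\text{ has }T_i\le y_i\text{ and }T_i'>\omega T_i\,]\le\frac\eta n+\frac{\eta y_e}k .$$

*Proof.* Set
$$\theta=1+\sqrt{2\ln(16n^2/\eta)},\qquad h=\frac\eta{\theta+2},\qquad\Lambda=2\theta(\theta+2),$$
$$\delta=\frac\eta\Lambda,\qquad r=\Big\lceil\frac2{\delta^2}\ln\frac{3k^2}\eta\Big\rceil,\qquad\sigma=\frac{\sqrt r}h .$$

*Construction.* Draw pairwise independent uniform vectors $v_i\in\{\pm1\}^r$ for $i\in\mathcal V$. A random affine map over $\mathbb F_{2^r}$ does this with $2r$ bits. Independently, draw $g\in\mathbb Z^r$ with probabilities proportional to $\exp(-\|g\|^2/2\sigma^2)$. Put
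$$z_i=\frac{\langle v_i,g\rangle}{\sigma\sqrt r},\qquad T_i=\operatorname{tail}(z_i),$$
where $\operatorname{tail}(z)=\Pr[Z>z]$ for a standard normal $Z$. The normal hazard rate at $z$ is at most $1+|z|$. So $\ln\operatorname{tail}$ is $(\theta+2)$-Lipschitz on $[-\theta-1,\theta+1]$.

*Coupling.* Condition on $v$ and on the line $g+\mathbb Zv_e$. Then $z_e$ has a law as in Lemma 6, with spacing $h$. Couple it with a standard normal $Z$ and put $U=\operatorname{tail}(Z)$. Draw $g'$ independently from the conditional law of $g$ on the line, and define $z'$ and $T'$ from $(v,g')$.

The conditional law of $U$ is always uniform, so $U$ is independent of $(v,g')$. With $\rho_i=\langle v_i,v_e\rangle/r$ we have
$$z_i'-z_i=\rho_i(z_e'-z_e).$$

Applying Lemma 6 along the lines in direction $v_i$ shows that, given $v$, each $z_i$ and each $z_i'$ can be coupled within $h\le1$ of a standard normal. Hence the event $\mathcal E$ that all of them lie in $[-\theta,\theta]$ fails with probability at most $\eta/(4n)$. On $\mathcal E$,
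$$|\ln(T_e/U)|\le\eta,\qquad|\ln(T_i'/T_i)|\le\Lambda|\rho_i| .$$
This gives (i).

*Property (ii).* If $\mathcal E$ and the event in (ii) both occur, then $U\le\omega y_e$, and some $i\ne e$ satisfies
$$|\rho_i|>\delta,\qquad T_i'\le\exp(\Lambda|\rho_i|)\,y_i,\qquad|z_i'|\le\theta .$$
The coupling of $z_i'$ with a normal gives $\Pr[T_i'\le s,\ |z_i'|\le\theta\mid v]\le\omega s$ for every $s>0$.

Each $\rho_i$ is an average of $r$ independent signs, and $\Lambda\le r\delta$. So
$$\mathbb E\big[\exp(\Lambda|\rho_i|)\mathbf 1_{|\rho_i|>\delta}\big]\le\omega\,\mathbb E\exp\big(r\delta(|\rho_i|-\delta)\big)\le2\omega\exp(-r\delta^2/2)\le\frac{2\omega\eta}{3k^2}.$$
Using the independence of $U$ and summing over $i$, the probability is at most $2\omega^3\eta y_e/(3k)\le\eta y_e/k$.

*Finite support.* Finally, condition $g$ on $\|g\|_\infty\le B$, where $B=1+\sigma\sqrt{2\ln(8rn/\eta)}$. In the coupling, replace $g$ or $g'$ by a fresh sample from this conditional law whenever it leaves the box. This keeps $U$ independent of $T'$.

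By Lemma 6, applied to each coordinate of $g/\sigma$, a replacement occurs with probability at most $\eta/(2n)$. So (i) and (ii) still hold.

There are at most $4^r(2B+1)^r$ outcomes. Since $r=O_\eta(\log^2n\log k)$ and $\log B=O_\eta(\log\log n)$, they can be listed within the stated bound. ∎

### D.2 Analysis for fixed rates

Fix a positive $y$ with $\sum_ey_e\le k$. Write $R=R_y$, and let $R'$ be defined in the same way from $T'$. Let $\mathcal B_e$ be the union of the two events in Lemma 7, so that $\sum_e\Pr[\mathcal B_e]\le3\eta$. Put
$$F_j=\mathbb Ef(R(j)),\qquad d_e(j)=\mathbb E\,\Delta(e\mid R(j)),\qquad A_j=\sum_ey_ed_e(j).$$

**Lemma 8.** *For $0\le i\le N$ we have $F_N-F_i\ge\frac1N\sum_{j=i+6}^NA_j-3\eta\,\mathrm{OPT}$.*

*Proof.* Item $e$ arrives at time $\tau_e=NT_e/y_e$. Adding items in order of arrival and using submodularity gives
$$f(R(N))-f(R(i))\ge\sum_e\mathbf 1[i<\tau_e\le N]\;\Delta(e\mid R(\tau_e)-e).$$

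Fix $e$, use its coupling, and put $u=NU/y_e$. Suppose that $i+2<u\le N-2$ and that $\mathcal B_e$ does not occur. Then $u/\omega\le\tau_e\le\omega u$, so $i<\tau_e\le N$. Moreover,
$$R(\tau_e)-e\subseteq R'(\omega^2u)\subseteq R'(\lceil u\rceil+3).$$

All gains lie in $[0,\mathrm{OPT}]$, and $u$ is independent of $R'$. So the term for $e$ has expectation at least
$$\sum_{j=i+3}^{N-2}\Pr[\lceil u\rceil=j]\,d_e(j+3)-\Pr[\mathcal B_e]\,\mathrm{OPT}.$$

We have $\Pr[\lceil u\rceil=j]=y_e/N$ unless $jy_e>N$. In that case $e$ always belongs to $R(j)$, and $d_e(j+3)=0$. Summing over $e$ proves the claim. ∎

Let $W=\sum_{j\le N}w_j$. Add the inequality for $i=0$ to the inequalities for all $i$ weighted by $w_i$. Since $F_0=0$, the definition of the weights gives
$$\sum_jw_j(F_j+A_j)\le(1+W)(F_N+3\eta\,\mathrm{OPT}). \tag{3}$$

To estimate $W$, put $W_j=1+\sum_{l\le j}w_l$. Then $W_j\le(1+\eta)W_{j-1}$, so $W_j\le\mathrm e$ and $w_j\le\mathrm e\eta$. For $j\ge6$ it follows that $W_{j-6}\ge(1-14\eta)W_{j-1}$, and so $W_j\ge(1+\eta-14\eta^2)W_{j-1}$. Hence $1+W=\mathrm e-O(\eta)$.

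**Lemma 9.** *Trimming $R(N)$ loses $O(\sqrt\eta)\,\mathrm{OPT}$ in expectation.*

*Proof.* Let $K=|R(N)|$ and suppose $K>k$. Assign to each item of $R(N)$ its gain in a fixed order. Every subset is worth at least the sum of its assigned gains. So the windows have average value at least $(k/K)f(R(N))$. In particular $f(R(N))/K\le\mathrm{OPT}/k$, and the loss is at most $(K-k)\,\mathrm{OPT}/k$.

It remains to bound $\mathbb E(K-k)_+$. Put $K^+=|R(\omega N)|$ and
$$\chi(s)=\min\{1,\ (s-k)_+/(\sqrt\eta\,k)\}.$$
Outside $\mathcal B_e$, the event $e\in R(N)$ implies $U\le\omega y_e$ and $K\le1+|R'(\omega N)|$. Therefore
$$\mathbb E[K\chi(K)]=\sum_e\mathbb E\big[\mathbf 1_{e\in R(N)}\chi(K)\big]\le\omega k\,\mathbb E\chi(1+K^+)+3\eta .$$

Lemma 7(i) gives $\mathbb E[K^+-K]\le(\omega^2-\omega^{-1})k+\eta=O(\eta k)$. Since also $1\le\eta k$, we get $\mathbb E\chi(1+K^+)\le\mathbb E\chi(K)+O(\sqrt\eta)$. Thus
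$$\mathbb E[(K-k)\chi(K)]=O(\sqrt\eta\,k).$$
The claim follows from $(K-k)_+\le\sqrt\eta\,k+(K-k)\chi(K)$. ∎

### D.3 Smoothness and the final bound

**Smooth rounding.** Let $\beta\ge0$ be a smooth function of period 1 that vanishes exactly at the points within $1/(4n+4)$ of an integer. For a positive probability vector $x$, put $u_e=N\ln(kx_e)$. For each shift $s\in\{0,\frac1{n+1},\dots,\frac n{n+1}\}$, define
$$y_e^s=\exp\big(\eta(\lfloor u_e+s\rfloor-s)\big),\qquad\psi_s\propto\prod_e\beta(u_e+s).$$

Each item makes the product vanish for at most one shift. There are $n+1$ shifts, so the weights can be normalized to sum to 1. The rounding of $kx$ is the distribution that gives $y^s$ probability $\psi_s$. Every $y^s$ satisfies $kx/\omega\le y^s\le kx$.

**Smoothness and cost.** Near any $x$, either $y^s$ is constant or $\psi_s$ vanishes identically. For fixed $y$, the vector $G(y)$ is linear in $f$, and the law of the trimmed set does not depend on $f$. The temperature is positive and linear in $f$. By induction on the rounds, each $x^i$ is infinitely differentiable in $f$, and hence so is $P_f$.

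The algorithm enumerates the clocks polynomially many times, which gives the stated cost.

**Approximation ratio.** Let $O$ be an optimal set with exactly $k$ items. Monotonicity and submodularity give $\sum_{e\in O}d_e(j)\ge\mathrm{OPT}-F_j$. For $y$ in the rounding of $kx$, we also have $k\langle x,G(y)\rangle\le\omega\sum_jw_jA_j$. With (3) this yields
$$\sum_{e\in O}G_e(y)-k\langle x,G(y)\rangle\ge W\,\mathrm{OPT}-\omega(1+W)(F_N+3\eta\,\mathrm{OPT}). \tag{4}$$

Put $\Sigma=\sum_ef(\{e\})\le n\,\mathrm{OPT}$. Step 2 of Algorithm 1 is the exponential weights method with rate $\sqrt{\ln n/I}$, applied to the gain vectors $\mathbb E_{\mu_i}G/(2\Sigma)\in[0,1]^n$. Its total gain is within $2\sqrt{I\ln n}$ of that of every single coordinate [Freund and Schapire, 1997].

Sum this bound over $e\in O$. Averaged over $i$ and $y\sim\mu_i$, the left side of (4) is then at most
$$4k\Sigma\sqrt{\ln n/I}\le\eta\,\mathrm{OPT}.$$
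The average of $F_N$ is therefore at least
$$\Big(\frac{W-\eta}{\omega(1+W)}-3\eta\Big)\mathrm{OPT}=\big(1-1/\mathrm e-O(\eta)\big)\mathrm{OPT}.$$

By Lemma 9, $\mathbb E_{P_f}f\ge(1-1/\mathrm e-O(\sqrt\eta))\,\mathrm{OPT}$. Taking $N$ to be a large multiple of $\epsilon^{-2}$ proves Theorem 3. ∎
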